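# The best possible size accuracy of tests based on block means

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how accurately a test can be calibrated when it sees only the means of $K$ equal blocks of a sample of size $n$, as in divide-and-conquer empirical likelihood. The observations are i.i.d. of fixed dimension, with a bounded exponential moment and covariance bounded below. Accuracy is measured by the worst absolute difference between the actual and nominal levels. We prove that every test with a fixed gain in power at distance $n^{-1/2}$ has error at least
$$\exp\{-CK\log(1+\sqrt n/K)\}.$$
Once $K$ exceeds a constant, a randomized test attains this bound up to the constant in the exponent. Its power is within any prescribed margin of the limiting power of empirical likelihood. Thus the highest order of accuracy available from a large fixed number of blocks is proportional to that number. For bounded observations, no test of exact size has nontrivial local power throughout the class when $K=o(\sqrt n)$.

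*Keywords*: Batch means; coverage error; divide-and-conquer; empirical likelihood; minimax lower bound.

*MSC2010 subject classifications*: Primary 62G10; secondary 62C20.

## 1 Introduction

A massive data set is often analyzed by cutting it into blocks and keeping one estimate from each. This saves computation, and it is natural to ask how much inferential accuracy is lost.

Ma, Wang and Zhou (2020) combined divide-and-conquer (DAC) with the empirical likelihood (EL) of Owen (1990). They split $n=Km$ observations into $K$ blocks of size $m$, applied EL to the block estimates, and proved Wilks' theorem as $K,m\to\infty$. Their Remark 1 notes a trade-off between $K$ and $m$, and their simulations judge methods by how close the size is to the nominal level. They gave no rate for this difference.

Several rates are known for particular procedures. By DiCiccio, Hall and Romano (1991), EL applied to $K$ normal observations has size error of order $K^{-1}$, which Bartlett correction reduces to $O(K^{-2})$. The work closest to ours is He and Lam (2021). For fixed $K$, they expanded the coverage probabilities of four batching methods and obtained error $O(m^{-1})$ for symmetric intervals. Liu and Ihler (2014) proved a lower bound for arbitrary combinations of local estimates, but for estimation error in parametric models.

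Much more is known when the raw data are available. Bahadur and Savage (1956) showed that inference on a mean requires a restriction on the tails. Hall and Jing (1995) studied uniform coverage error under moment conditions. Hall and Martin (1988) showed that each bootstrap iteration raises the order of accuracy. For a bounded scalar mean, Romano and Wolf (2000) constructed efficient intervals that are valid in finite samples. Recent work on such tests includes Zhu and Duchi (2026) and Martinez-Taboada and Ramdas (2026), and the randomized test of *Leave-one-out testing by betting* (2027) is both exact and efficient. None of these results says how accurate a test from $K$ block means can be.

In this paper, we answer that question under an exponential moment condition. For $K$ above a constant and every $m$, the best size error is
$$\exp\{-\Theta(L)\},\qquad L=K\log(1+\sqrt n/K).$$
When $m/K$ is large, this is $(K/m)^{\Theta(K)}$. Hence the known rates can be improved by a large amount, but with $K$ fixed no correction can raise the order of accuracy indefinitely and keep its power. To our knowledge, both bounds are new.

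The lower bound starts from the outliers of Bahadur and Savage. They are too large to belong to our model, and we reach them by extrapolating in their size and frequency. The upper bound starts from an unbiased estimator of zero of the kind described by Hoeffding (1977), chosen by solving an equation in the manner of Stein (1972). We make it bounded while preserving its orthogonality to all polynomials of degree up to a multiple of $K$.

Section 2 states the results and constructs the test. Section 3 works out three examples. The proofs are in the Appendix.

## 2 Methodology

Let $X_i=\theta+\eta_i$, $1\le i\le n=Km$, where the $\eta_i\in\mathbb R^p$ are i.i.d. with law $F$ and $p$ is fixed. Let $\hat\theta_{km}$ be the mean of block $k$. To test $H_0:\theta=\theta_0$ at level $\alpha\in(0,1)$, put
$$Y_k=\sqrt m(\hat\theta_{km}-\theta_0),$$
and let $Y$ be the $K\times p$ matrix with rows $Y_k^\top$. This is the most favorable case of the model of Ma, Wang and Zhou, since the Bahadur remainder is zero.

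A *test* is any measurable $\varphi(Y)\in[0,1]$, read as the probability of rejection. It may depend on $K$ and $m$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $e_1$ for the first basis vector of $\mathbb R^p$.

**Assumption 1.** $\mathbb E\eta_1=0$, $\Sigma=\operatorname{Cov}(\eta_1)\succeq I_p$, and $\mathbb Ee^{\|\eta_1\|}\le B$.

Let $\mathcal F_e$ be the class of these laws, and let $\mathcal F_b\subset\mathcal F_e$ consist of those with $\|\eta_1\|\le\log B$. We use two reference laws. The first is $F_e=N(0,I_p)$. The second, $F_b$, has independent coordinates with a fixed symmetric density of variance one that is the square of a compactly supported smooth function. Throughout, $B$ is a constant so large that $6\mathbb Ee^{\|\xi\|}\le B$ for $\xi\sim F_e$, and $\|\xi\|+1\le\log B$ for $\xi\sim F_b$.

Let $\beta_F(h)=\mathbb E\varphi(Y)$ when $\theta=\theta_0+\Sigma^{1/2}h/\sqrt n$. The *size error* over a class $\mathcal F$ is
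$$\Delta(\varphi,\mathcal F)=\sup_{F\in\mathcal F}|\beta_F(0)-\alpha|.$$
It counts both over-rejection and under-rejection. It is also the coverage error of the confidence set obtained by inverting the test.

**Theorem 1.** *Let $h_0,\gamma>0$. There is a constant $C$ such that the following hold for all $K,m\ge1$ and every test $\varphi$.*

1. *If $\beta_{F_e}(h_0e_1)\ge\alpha+2\gamma$, then $\Delta(\varphi,\mathcal F_e)\ge e^{-CL}$.*
2. *If $\beta_{F_b}(h_0e_1)\ge\alpha+2\gamma$ and $m\ge CK$, then $\Delta(\varphi,\mathcal F_b)\ge n^{-CK}$.*

Theorem 1 requires power at only one alternative. All laws in its proof have smooth densities, so adding Cramér's condition would not help.

We now construct a matching test. The limiting local power of DAC empirical likelihood is
$$\pi(h)=\mathbb P(\|Z_0+h\|^2>\chi^2_{p,1-\alpha}),\qquad Z_0\sim N(0,I_p).$$
Fix a margin $\epsilon\in(0,1-\alpha)$. Take a smooth nondecreasing function $H_*$ that rises from 0 to 1 over a short interval in $(0,\infty)$, placed so that $\mathbb EH_*(\|Z_0\|^2)=\alpha$. Put $H=(1-\epsilon/4)H_*+\alpha\epsilon/4$. If the interval is short enough,
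$$\mathbb EH(\|Z_0\|^2)=\alpha,\qquad \sup_h|\mathbb EH(\|Z_0+h\|^2)-\pi(h)|\le\epsilon/2.\tag{2.1}$$
Also $2\delta\le H\le1-2\delta$, where $\delta=\epsilon\min(\alpha,1-\alpha)/8$. The construction has three steps.

In the first step, define
$$f_1(x)=\frac{e^{x/2}}{4x^{p/2}}\int_0^xt^{p/2-1}e^{-t/2}\{H(t)-\alpha\}\,dt,\qquad f(x)=-\int_0^\infty e^{-t/2}f_1(x+t)\,dt.$$
For $y\in\mathbb R^{K\times p}$, let $S_{kl}=\sum_{j\ne k,l}y_j$ and $Q_{kl}=\sum_{j\ne k,l}y_jy_j^\top$, and set
$$T(y)=\sum_{k\ne l}y_k^\top Q_{kl}^{-1}y_l\;f(S_{kl}^\top Q_{kl}^{-1}S_{kl}).\tag{2.2}$$
For $K\ge p+2$ this is defined almost everywhere. Each term is linear in $y_k$ and in $y_l$. Moreover, $T$ depends on $y$ only through $u=y(y^\top y)^{-1/2}$, which lies in
$$\mathcal V=\{u\in\mathbb R^{K\times p}:u^\top u=I_p\}.$$
We regard functions on $\mathcal V$ also as functions of $y$. Let $\omega$ be the probability measure on $\mathcal V$ that is invariant under the orthogonal group $O(K)$.

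In the second step, put $\ell=\max_k\|u_k\|$ and $D=T\,\mathbf 1\{\ell>\ell_0\}$. Let $\Pi$ be the orthogonal projection in $L^2(\omega)$ onto the polynomials in $u$ of degree at most $d=\lceil\nu K\rceil$. Define
$$\psi=\alpha+T-D+\Pi D.\tag{2.3}$$
Subtracting $D$ makes the statistic bounded. Adding $\Pi D$ restores its integrals against polynomials of low degree.

In the third step, let $Z$ be an independent $K\times p$ standard normal matrix, and set
$$\widetilde Y=Y+\tau Z,\qquad\varphi_K(Y)=\mathbb E\{\psi(\widetilde Y)\mid Y\}.$$
The small positive constants $\tau,\ell_0,\nu$ are chosen in the Appendix.

**Theorem 2.** *There are $c>0$ and $K_0$, depending only on $p,\alpha,\epsilon,B$, such that for all $K\ge K_0$ and $m\ge1$, the function $\varphi_K$ is a test,*
$$\sup_{F\in\mathcal F_e}\ \sup_{h\in\mathbb R^p}|\beta_F(h)-\pi(h)|\le\epsilon,\tag{2.4}$$
*and $\Delta(\varphi_K,\mathcal F_e)\le e^{-cL}$.*

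Let $\Delta^*(\mathcal F)$ be the infimum of $\Delta(\varphi,\mathcal F)$ over tests that satisfy (2.4) with $\mathcal F$ in place of $\mathcal F_e$. Since $\epsilon<1-\alpha$ and $\pi(h)\to1$ as $\|h\|\to\infty$, Theorem 1 applies to all such tests. Therefore
$$cL\le\log\frac1{\Delta^*(\mathcal F_e)}\le CL\qquad(K\ge K_0,\ m\ge1).\tag{2.5}$$

**Remark 1.** The case $m=1$ is the raw sample, for which $L\asymp\sqrt n$. So block means achieve the same order of exponent as the raw data if and only if $K$ is at least of order $\sqrt n$.

**Remark 2.** We do not determine the best constants in (2.5). The test $\varphi_K$ is randomized, $K_0$ may be large, and the inverted confidence set need not be convex. The role of $\varphi_K$ is to show that the lower bound is sharp.

For fixed $K$, the same test works beyond the mean. Let $\hat\theta_{km}$ now be any estimator computed from block $k$, and keep the definition of $Y_k$. We need an Edgeworth expansion only for the characteristic function.

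**Assumption 2.** Under $H_0$, the $Y_k$ are i.i.d. and each moment of $\|Y_1\|$ is bounded in $m$. There are a covariance matrix $\Sigma$ and real polynomials $P_0=1,P_1,\dots$ with $\deg P_j\le3j$ such that, for every $r\ge1$ and all $t\in\mathbb R^p$,
$$\Big|\mathbb Ee^{\mathrm it^\top Y_1}-e^{-t^\top\Sigma t/2}\sum_{j<r}m^{-j/2}P_j(\mathrm it)\Big|\le C_rm^{-r/2}(1+\|t\|)^{C_r}.$$

**Theorem 3.** *Fix $K\ge K_0$. Under $H_0$ and Assumption 2, as $m\to\infty$,*
$$|\mathbb E\varphi_K(Y)-\alpha|\le CK\|\mathbb EY_1\|^2+O(m^{-\nu K/12}).$$

Thus every unbiased block estimator satisfying Assumption 2 supports an order of accuracy proportional to $K$. Some bias term is unavoidable, since a constant added to the estimator cannot be distinguished from a shift in $\theta$.

## 3 Examples

**Example 1 (DAC empirical likelihood).** Let $p=1$ and let the data be normal. The $Y_k$ are then normal for every $m$, and the Bartlett factor is $3/2$. At $\alpha=0.05$, the expansion of DiCiccio, Hall and Romano (1991) gives a size error asymptotic to about $0.17/K$. With $K\asymp n^{1/3}$ this has order $n^{-1/3}$, and Bartlett correction gives $O(n^{-2/3})$. By (2.5), the best error from the same block means, uniformly over $\mathcal F_e$, is $\exp\{-\Theta(n^{1/3}\log n)\}$.

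**Example 2 (Order of accuracy).** Fix $\kappa>0$, let $n$ be large, and suppose $K_0\le K\le n^{1/2-\kappa}$. Then $L\asymp K\log n$ and $m/K\ge n^{2\kappa}$. Theorems 1 and 2 give
$$\Delta^*(\mathcal F_e)=n^{-\Theta(K)},\qquad\Delta^*(\mathcal F_b)=n^{-\Theta(K)}.$$
In particular, for $r\ge1$, the least fixed number of blocks that permits error $O(n^{-r})$ together with (2.4) lies between two constant multiples of $r$. For $\mathcal F_b$ with $m/K$ large but of size $n^{o(1)}$, our two exponents differ by at most a factor of order $\log n$, and we leave this gap open.

**Example 3 (Exact size for bounded data).** Suppose $K=o(\sqrt n)$, so that $m/K\to\infty$. By part 2 of Theorem 1, any tests with $\Delta(\varphi,\mathcal F_b)=0$ satisfy $\limsup\beta_{F_b}(h_0e_1)\le\alpha$ for every $h_0>0$.

The product of McLeish (1974) shows that this range of $K$ cannot be enlarged. Suppose $K\to\infty$ and $m\le AK$. Let $x_k=e_1^\top Y_k/\sqrt K$, replaced by zero if its absolute value exceeds $b=\sqrt A\log B$. Put
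$$M=\prod_{k=1}^K\Big(1+\mathrm ix_k\mathbf 1\Big\{\sum_{l<k}x_l^2\le2\Big\}\Big).$$
Then $|M|^2\le e^{2+b^2}$. Under $H_0$ with $F\in\mathcal F_b$, no replacement occurs, and $\mathbb EM=1$ by the martingale property. Under $F_b$ with $h=h_0e_1$, we have $\sum x_k\to N(h_0,1)$ in law, while $\sum x_k^2\to1$ and $\max|x_k|\to0$ in probability. Hence $\mathbb EM\to e^{\mathrm ih_0}$. For small $c>0$, the test $\alpha+c\operatorname{Im}M$ has exact size and limiting power $\alpha+c\sin h_0$.

## Appendix

The letters $c$ and $C$ denote positive constants that do not depend on $K$, $m$ or $F\in\mathcal F_e$.

The proof of Theorem 1 rests on one lemma. Let $Y^0$ be the matrix $Y$ under $H_0$ and the relevant reference law. For $v\in\mathbb R^K$, put
$$\Psi(v)=\mathbb E\varphi(Y^0+ve_1^\top)-\alpha.$$

**Lemma 1.** *There is $C_0\ge1$ such that, for all directions $v_1,\dots,v_r\in\mathbb R^K$,*
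$$\|\partial_{v_1}\cdots\partial_{v_r}\Psi\|_\infty\le(C_0r)^{r/2}\prod_{i=1}^r\|v_i\|.$$
*This holds for every $r$ under $F_e$, and for $r\le m$ under $F_b$.*

*Proof.* The first column of $Y^0$ is independent of the others. We write it as a sum of $r$ independent vectors, each with independent coordinates of Fisher information at most $C_0r$.

Under $F_e$, take $r$ copies of $N(0,I_K/r)$. Under $F_b$, divide every block into $r$ groups of at least $m/(2r)$ observations. One coordinate of an observation has finite Fisher information $\mathcal I$. A sum of $k$ copies has information at most $\mathcal I/k$, because its score is the conditional expectation of the average score. After division by $\sqrt m$, each group sum has information at most $2\mathcal Ir$.

Let $q_i$ be the smooth density of the $i$th vector. The Cauchy–Schwarz inequality gives $\|\partial_vq_i\|_1\le(C_0r)^{1/2}\|v\|$. Put one derivative on each factor of $q_1*\cdots*q_r$, and use $0\le\varphi\le1$. ∎

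**Proof of Theorem 1.** Let $\xi$ have the reference law, and let $\zeta$ be an independent Bernoulli$(\lambda/n)$ variable, where $0\le\lambda\le1$. For $s\ge0$, let $F_{s,\lambda}$ be the law of
$$\eta=\xi+s\sqrt n\,(\lambda/n-\zeta)e_1.$$
It has mean zero and covariance at least $I_p$. Put $g(s,\lambda)=\beta_{F_{s,\lambda}}(0)-\alpha$.

For $I\subset\{1,\dots,n\}$, let $N_I\in\mathbb R^K$ count the elements of $I$ in each block. Put $v_0=K^{-1/2}(1,\dots,1)^\top$ and $W_I(\lambda)=(\lambda/n)^{|I|}(1-\lambda/n)^{n-|I|}$. Conditioning on $I=\{i:\zeta_i=1\}$ gives
$$g(s,\lambda)=\sum_IW_I(\lambda)\,\Psi(s\lambda v_0-s\sqrt KN_I).\tag{A.1}$$
The weights form a product of $n$ measures, each affine in $\lambda$ with derivative of total variation $2/n$. Hence $\sum_I|W_I^{(i)}(\lambda)|\le2^i$. Leibniz's rule and Lemma 1 give
$$|\partial_\lambda^jg(s,\lambda)|\le(2+s\sqrt{C_0j})^j.\tag{A.2}$$
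Write $g_j(s)=\partial_\lambda^jg(s,0)$. Below we use derivatives of $\Psi$ of order at most $A_1K+J$, for constants $A_1$ and $J$. In part 2, the condition $m\ge CK$ makes Lemma 1 available for all of them.

*Step 1: some $g_j$ is large at a large outlier size.* Let $s_0=h_0/\gamma$. Under $F_{s_0,\gamma}$, the event $I=\emptyset$ has probability at least $1-\gamma$. On this event the data follow the alternative in the theorem. Thus $g(s_0,\gamma)\ge\gamma$.

By (A.2), there is a constant $J\ge1$ for which the Taylor polynomial of $g(s_0,\cdot)$ of degree $J$ has error at most $\gamma/2$ on $[0,1]$. Since $\sum_j1/j!<3$, some $j\le J$ satisfies
$$|g_j(s_0)|\ge\gamma/6.\tag{A.3}$$

*Step 2: reduce the outlier size.* We have $W_I^{(i)}(0)=0$ when $|I|>i$. Hence
$$g_j(s)=\sum_{i=0}^j\binom jis^{j-i}\sum_{|I|\le i}W_I^{(i)}(0)\,(\partial_{v_0}^{j-i}\Psi)(-s\sqrt KN_I).$$
In this sum $\|N_I\|\le J$. For $r\ge J$ and $0\le s\le s_0$, Lemma 1 therefore gives
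$$|g_j^{(r)}(s)|\le C2^r(J\sqrt K)^r\{C_0(r+J)\}^{(r+J)/2}\le(C_1Kr)^{r/2}.$$

Let $0<s_1\le s_0$, and interpolate $g_j$ at the points $is_1/r$, $1\le i\le r$. At $s_0$, the absolute values of the Lagrange basis polynomials sum to at most
$$\sum_{i=1}^r\frac{(rs_0/s_1)^{r-1}}{(i-1)!\,(r-i)!}\le(2es_0/s_1)^r.$$
The interpolation error at $s_0$ is at most
$$\frac{s_0^r(C_1Kr)^{r/2}}{r!}\le\Big(\frac{e^2s_0^2C_1K}{r}\Big)^{r/2}.$$
Take $r=A_1K$, with an integer $A_1\ge J$ so large that this is at most $\gamma/12$. By (A.3),
$$\max_{0\le s\le s_1}|g_j(s)|\ge\frac\gamma{12}\Big(\frac{s_1}{2es_0}\Big)^{A_1K}.\tag{A.4}$$

*Step 3: reduce the outlier frequency.* Let $s\le s_0$ and $0<\rho\le1/J$. Suppose that $F_{s,\lambda}\in\mathcal F$ for $0\le\lambda\le J\rho$. The $j$th forward difference of $g(s,\cdot)$ with step $\rho$ equals $\rho^j$ times its $j$th derivative at some point of $[0,j\rho]$. Together with (A.2), this yields
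$$|g_j(s)|\le2^J\rho^{-J}\Delta(\varphi,\mathcal F)+C\rho.\tag{A.5}$$

*Step 4: conclusion.* For part 1, note that $L\ge(\log2)\min(K,\sqrt n)\ge\log2$. If $K\ge\sqrt n$, use (A.3). Otherwise use (A.4) with $s_1=s_0K/\sqrt n$, and the inequality $2ex\le(1+x)^3$ for $x\ge1$. In either case there is $s\le s_0$ with
$$a:=s\sqrt n\le s_0\min(K,\sqrt n)\le C_2L,\qquad|g_j(s)|\ge e^{-C_2L}.$$
If $\lambda\le e^{-a}$, then
$$\mathbb Ee^{\|\eta\|}\le\mathbb Ee^{\|\xi\|}\,e^{a\lambda}(1+\lambda e^a)\le2e\,\mathbb Ee^{\|\xi\|}\le B,$$
so $F_{s,\lambda}\in\mathcal F_e$. Choose $\rho=e^{-C_3L}$, with $C_3$ so large that $J\rho\le e^{-a}$ and the last term of (A.5) is at most $e^{-C_2L}/2$. Then (A.5) gives $\Delta(\varphi,\mathcal F_e)\ge e^{-CL}$.

For part 2, use (A.4) with $s_1=\min(s_0,1)/\sqrt n$. Since $n\ge2$, some $s\le s_1$ satisfies $|g_j(s)|\ge n^{-C_2K}$. Now $\|\eta\|\le\|\xi\|+1$, so $F_{s,\lambda}\in\mathcal F_b$ for all $\lambda\le1$. Apply (A.5) with $\rho=n^{-C_3K}$ and $C_3$ large. ∎

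Theorem 2 requires four more lemmas. From now on, $K$ exceeds a sufficiently large constant. The function $\pi(h)$ is continuous, depends only on $\|h\|$, and tends to 1 at infinity. We can therefore fix $\tau\in(0,1]$ such that
$$|\pi(h')-\pi(h)|\le\epsilon/4\quad\text{whenever}\quad(1+\tau^2)^{-1/2}\|h\|\le\|h'\|\le\|h\|.\tag{A.6}$$

**Lemma 2.** *Let $u\in\mathcal V$ and $w=\sum_ku_k$. If $\ell\le1/2$, then*
$$|\alpha+T(u)-H(\|w\|^2)|\le C\ell.$$

*Proof.* Rescaling the integral to $[0,1]$ shows that $f_1$ is smooth on $[0,\infty)$. For large $x$, the first identity in (2.1) gives
$$f_1(x)=-\frac{H(\infty)-\alpha}{4x}\int_0^\infty(1+t/x)^{p/2-1}e^{-t/2}\,dt.$$
It follows that $|f^{(j)}(x)|\le C(1+x)^{-1-j}$ for $0\le j\le3$.

The function $U(x)=e^{-x/2}f(x)$ satisfies $U'=e^{-x/2}f_1$, and hence $4xU''+2pU'=e^{-x/2}(H-\alpha)$. At $x=\|w\|^2$, the left side is the Laplacian of $U(\|w\|^2)$. So $G(w)=f(\|w\|^2)$ solves
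$$\operatorname{tr}\nabla^2G-2w^\top\nabla G+(\|w\|^2-p)G=H(\|w\|^2)-\alpha.\tag{A.7}$$

For $\|a\|,\|b\|\le1/2$, put $M=I_p-aa^\top-bb^\top$ and
$$\mathcal G(a,b)=M^{-1}f(x),\qquad x=(w-a-b)^\top M^{-1}(w-a-b).$$
Then $T(u)=\sum_{k\ne l}u_k^\top\mathcal G(u_k,u_l)u_l$. We have $I_p/2\preceq M\preceq I_p$ and $1+x\asymp(1+\|w\|)^2$. The derivatives of $x$ in $(a,b)$ up to order three are $O((1+\|w\|)^2)$. By the chain rule, those of $\mathcal G$ are $O((1+\|w\|)^{-2})$.

The matrix $M$ has no linear terms and no terms mixing $a$ with $b$. Taylor's formula thus gives
$$\mathcal G(a,b)=G(w)I_p+E_1(a)+E_1(b)+E_2(a,b),$$
where $E_1(a)=\mathcal G(a,0)-\mathcal G(0,0)$ and
$$E_1(a)=-\{a^\top\nabla G(w)\}I_p+O\Big(\frac{\|a\|^2}{1+\|w\|}\Big),$$
$$E_2(a,b)=\{a^\top\nabla^2G(w)b\}I_p+O\big(\|a\|\|b\|(\|a\|+\|b\|)\big).$$

Sum over all pairs $(k,l)$, including $k=l$, using $\sum u_ku_k^\top=I_p$ and $\sum\|u_k\|^3\le p\ell$.

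- The constant term contributes $\|w\|^2G$.
- Each $E_1$ term contributes $\sum_ku_k^\top E_1(u_k)w=-w^\top\nabla G+O(\ell)$.
- The $E_2$ term contributes $\operatorname{tr}\nabla^2G+O(\ell)$.

The diagonal, which must be subtracted, is $\sum_ku_k^\top\mathcal G(u_k,u_k)u_k=pG+O(\ell)$. Now use (A.7). ∎

Fix $\ell_0\le1/2$ so that the bound in Lemma 2 is at most $\delta$ when $\ell\le\ell_0$. When $\ell>\ell_0$, we have $\alpha+T-D=\alpha$. Hence in both cases
$$\delta\le\alpha+T-D\le1-\delta.\tag{A.8}$$

**Lemma 3.** *Let $Y_1,\dots,Y_K$ be any i.i.d. vectors with $\mathbb E\|Y_1\|^2$ bounded by a constant. Then*
$$\mathbb ET(\widetilde Y)^2\le CK^2,\qquad|\mathbb ET(\widetilde Y)|\le CK\|\mathbb EY_1\|^2,$$
$$\mathbb E|D(\widetilde Y)|\le CK\{e^{-cK}+K\,\mathbb P(\|Y_1\|>c\sqrt K)\}^{1/2}.$$

*Proof.* Delete the first two rows of $\widetilde Y$. Then $1/(Q_{12}^{-1})_{jj}$ is the squared distance from column $j$ to the span of the other columns. Given $Y$ and the other columns of $Z$, it is $\tau^2$ times a noncentral chi-square variable with $K-p-1$ degrees of freedom. This dominates the central variable stochastically. Consequently
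$$\mathbb E(\operatorname{tr}Q_{12}^{-1})^2\le CK^{-2},\qquad\mathbb P(\operatorname{tr}Q_{12}^{-1}>C/K)\le e^{-cK}.$$

The vectors $\widetilde Y_1$, $\widetilde Y_2$ and the pair $(S_{12},Q_{12})$ are independent, and $f$ is bounded. So each term of (2.2) has $L^2$ norm at most $C/K$, and its mean is at most $C\|\mathbb EY_1\|^2/K$ in absolute value. This proves the first two bounds.

Finally, $\ell^2\le\max_k\|\widetilde Y_k\|^2\operatorname{tr}Q_{12}^{-1}$. A union bound gives
$$\mathbb P(\ell>\ell_0)\le Ce^{-cK}+K\,\mathbb P(\|Y_1\|>c\sqrt K).$$
The last claim follows by the Cauchy–Schwarz inequality. ∎

**Lemma 4.** *If $\nu$ is a sufficiently small constant, then $\|\Pi D\|_\infty\le e^{-cK}$. Moreover, let $Y$ be as in Lemma 3, and let $q$ be the density of $\widetilde Y$. Let $q_0$ be the density of a $K\times p$ matrix with i.i.d. centered normal rows, and let $P$ be a polynomial of degree at most $d$. For every $x\ge1$,*
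$$|\mathbb E(D-\Pi D)(\widetilde Y)|\le(Cx)^{pK}\|q-Pq_0\|_\infty+CK\,\mathbb P(\|\widetilde Y\|>x\sqrt K)^{1/2}.\tag{A.9}$$

*Proof.* If $Y=0$, the matrix $u$ computed from $\widetilde Y$ has law $\omega$. Lemma 3 therefore shows that $D\in L^2(\omega)$ and $\|D\|_{L^1(\omega)}\le e^{-c_1K}$, where $c_1$ does not depend on $\nu$. For a small enough $\nu\le1/2$, the range of $\Pi$ has dimension
$$N\le\binom{pK+d}{d}\le\{e(p+1)/\nu\}^{2\nu K}\le e^{c_1K/2}.$$
This space is invariant under $O(K)$, which acts transitively on $\mathcal V$. Hence any orthonormal basis $b_1,\dots,b_N$ satisfies $\sum_ib_i(u)^2\equiv N$. The kernel of $\Pi$ is thus bounded by $N$, and $\|\Pi D\|_\infty\le e^{-c_1K/2}$.

Both $q_0(y)$ and $\|y\|$ depend only on $y^\top y$. For fixed $y^\top y$, the function $P(y)$ is a polynomial in $u$ of degree at most $d$. Averaging over $O(K)$ gives
$$\int_{\|y\|\le x\sqrt K}(D-\Pi D)Pq_0\,dy=0.$$
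This ball has volume at most $(Cx)^{pK}$. The average of $|D-\Pi D|$ over it is $\|D-\Pi D\|_{L^1(\omega)}\le1$. This gives the first term of (A.9). Outside the ball, use $|D-\Pi D|\le|T|+1$, Lemma 3 and the Cauchy–Schwarz inequality. ∎

**Lemma 5.** *Suppose $H_0$ holds, $F\in\mathcal F_e$ and $m\ge CK$. Let $q_0$ have independent $N(0,\Sigma+\tau^2I_p)$ rows. There is a polynomial $P$ of degree at most $d$ such that*
$$\|q-Pq_0\|_\infty\le C^K(K/m)^{d/6}.$$
*Also $\mathbb P(\|\widetilde Y\|>x\sqrt K)\le C^Ke^{-xK/2}$ for all $x>0$.*

*Proof.* Assumption 1 and Cauchy's estimates give, uniformly in $F$,
$$\big|\log\mathbb Ee^{\mathrm iz^\top\eta_1}+z^\top\Sigma z/2\big|\le C\|z\|^3\qquad(z\in\mathbb C^p,\ \|z\|\le c_2).\tag{A.10}$$
Let $\hat q$ and $\hat q_0$ be the characteristic functions, and put $\Lambda=\hat q/\hat q_0$. Since $\sum_k\|t_k\|^3\le\|t\|^3$,
$$|\Lambda(t)|\le\exp(C\|t\|^3/\sqrt m)\qquad(t\in\mathbb C^{K\times p},\ \|t\|\le c_2\sqrt m).$$
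Put $R=K^{1/3}m^{1/6}$, which is at most $c_2\sqrt m$ when $m\ge CK$. Then $|\Lambda|\le e^{CK}$ on $\|t\|\le R$. By Cauchy's estimate, the homogeneous Taylor term of degree $j$ satisfies $|\Lambda_j(t)|\le e^{CK}(\|t\|/R)^j$.

For real $t$, both $|\hat q(t)|$ and $\hat q_0(t)$ are at most $e^{-\tau^2\|t\|^2/2}$. If $\|t\|\le R/2$, sum the tail of the Taylor series. If $\|t\|>R/2$, bound $\hat q$ and the terms with $j\le d$ separately. In both cases
$$\Big|\hat q(t)-\hat q_0(t)\sum_{j\le d}\Lambda_j(t)\Big|\le3e^{CK}(2\|t\|/R)^de^{-\tau^2\|t\|^2/2}.$$
The function $\hat q_0\sum_{j\le d}\Lambda_j$ is the Fourier transform of $Pq_0$ for a polynomial $P$ of degree at most $d$. Also $\|t\|^de^{-\tau^2\|t\|^2/4}\le(2d/\tau^2)^{d/2}$ and $d\le K$. Fourier inversion gives
$$\|q-Pq_0\|_\infty\le C^K(K/R^2)^{d/2}=C^K(K/m)^{d/6}.$$

For a unit vector $t\in\mathbb R^{K\times p}$, (A.10) gives $\mathbb E\exp(\sqrt K\langle t,\widetilde Y\rangle)\le e^{CK}$. Take a $1/2$-net of the unit sphere with at most $5^{pK}$ points. Then $\|\widetilde Y\|$ is at most twice the maximum of $\langle t,\widetilde Y\rangle$ over the net. Markov's inequality gives the tail bound. ∎

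**Proof of Theorem 2.** By (A.8) and Lemma 4, $0\le\psi\le1$ for large $K$. So $\varphi_K$ is a test.

*Size.* Under $H_0$, Lemma 3 gives $\mathbb ET(\widetilde Y)=0$. Hence
$$|\beta_F(0)-\alpha|=|\mathbb E(D-\Pi D)(\widetilde Y)|.$$
First let $m\ge AK$, where $A$ is a large constant. Use Lemma 5 in (A.9), with $x=\log(m/K)$. For $A$ large enough,
$$|\beta_F(0)-\alpha|\le\big\{C\log^p(m/K)\,(K/m)^{\nu/6}\big\}^K+\big\{C(K/m)^{1/4}\big\}^K\le(K/m)^{\nu K/12}.$$
Since $L=K\log(1+\sqrt{m/K})\le K\log(m/K)$, this is at most $e^{-\nu L/12}$.

Now let $m<AK$. Bernstein's inequality gives
$$\mathbb P(\|Y_1\|>c\sqrt K)\le Ce^{-c'\min(K,\sqrt n)}.$$
By Lemmas 3 and 4, the size error is at most $CK^{3/2}e^{-c\min(K,\sqrt n)}$. The factor in front can be absorbed, because $\min(K,\sqrt n)\ge\sqrt K$. In this range $L\le C\min(K,\sqrt n)$, which proves the size bound.

*Power.* Suppose (2.4) fails along a sequence of $(K,m,F,h)$ with $K\to\infty$. Pass to a subsequence along which $\Sigma$ converges, and either $h$ converges or $\|h\|\to\infty$. Let $\bar y$ and $V$ be the sample mean and covariance of the $\widetilde Y_k$, with divisor $K$. Then $\widetilde Y^\top\widetilde Y=K(V+\bar y\bar y^\top)$. With $t=K\bar y^\top V^{-1}\bar y$, it follows that
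$$\|w\|^2=\frac{t}{1+t/K},\qquad\ell\le\max_k\|(KV)^{-1/2}(\widetilde Y_k-\bar y)\|+K^{-1/2}.$$
The centered $\widetilde Y_k$ have uniformly bounded fourth moments. So $V\to\Sigma+\tau^2I_p$ and $\ell\to0$ in probability. Lemmas 2 and 4 and bounded convergence give $\beta_F(h)-\mathbb EH(\|w\|^2)\to0$.

If $h$ converges, Lyapunov's central limit theorem shows that $\|w\|^2$ tends in law to $\|Z_0+h'\|^2$, where $h'=(\Sigma+\tau^2I_p)^{-1/2}\Sigma^{1/2}h$. Since $\Sigma\succeq I_p$, (2.1) and (A.6) give $\limsup|\beta_F(h)-\pi(h)|\le3\epsilon/4$.

If $\|h\|\to\infty$, then $\|w\|^2\to\infty$ in probability. So $\beta_F(h)\to H(\infty)\ge1-\epsilon/4$, while $\pi(h)\to1$. Both cases contradict the choice of the sequence. ∎

**Proof of Theorem 3.** By (2.3) and Lemma 3, it suffices to show that the right side of (A.9) can be made $O(m^{-\nu K/12})$. Use Assumption 2 with $r=\lfloor d/3\rfloor+1$, and multiply the $K$ expansions. The terms of order $m^{-j/2}$ with $j<r$ carry polynomials of degree at most $3j\le d$. Since $r/2>d/6$, the rest is bounded by $m^{-d/6}$ times a fixed polynomial in $\|t\|$.

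Multiply by $e^{-\tau^2\|t\|^2/2}$ and invert the Fourier transform. This gives $\|q-Pq_0\|_\infty=O(m^{-d/6})$, where $\deg P\le d$ and $q_0$ has independent $N(0,\Sigma+\tau^2I_p)$ rows. Take $x=m^{\nu/(12p)}$ in (A.9). The first term is $O(m^{-\nu K/12})$. The second decreases faster than every power of $m$, because all moments of $\|Y_1\|$ are bounded. ∎

## References

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* 27, 1115–1122.

DiCiccio, T., Hall, P. and Romano, J. (1991). Empirical likelihood is Bartlett-correctable. *Ann. Statist.* 19, 1053–1061.

Hall, P. and Jing, B.-Y. (1995). Uniform coverage bounds for confidence intervals and Berry–Esseen theorems for Edgeworth expansion. *Ann. Statist.* 23, 363–375.

Hall, P. and Martin, M. A. (1988). On bootstrap resampling and iteration. *Biometrika* 75, 661–671.

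He, S. and Lam, H. (2021). Higher-order coverage errors of batching methods via Edgeworth expansions on $t$-statistics. arXiv:2111.06859.

Hoeffding, W. (1977). Some incomplete and boundedly complete families of distributions. *Ann. Statist.* 5, 278–291.

*Leave-one-out testing by betting* (2027). arXiv:2612.40567.

Liu, Q. and Ihler, A. (2014). Distributed estimation, information loss and exponential families. arXiv:1410.2653.

Ma, X., Wang, S. and Zhou, W. (2020). Statistical inference in massive datasets by empirical likelihood. arXiv preprint, April 2020.

Martinez-Taboada, D. and Ramdas, A. (2026). Gaussian-efficient testing by betting on the mean of bounded data. arXiv:2608.21694.

McLeish, D. L. (1974). Dependent central limit theorems and invariance principles. *Ann. Probab.* 2, 620–628.

Owen, A. B. (1990). Empirical likelihood ratio confidence regions. *Ann. Statist.* 18, 90–120.

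Romano, J. P. and Wolf, M. (2000). Finite sample nonparametric inference and large sample efficiency. *Ann. Statist.* 28, 756–778.

Stein, C. (1972). A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. *Proc. Sixth Berkeley Symp. Math. Statist. Probab.* 2, 583–602.

Zhu, Y. and Duchi, J. C. (2026). Finite-sample nonparametric mean tests: Leave-one-out duality and asymptotic optimality. arXiv:2609.05360.
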